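# Escape to Infinity in Simulated Annealing ABC: Sharp Worst-Case Cooling Rates under a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated Annealing ABC (SABC) updates a parameter and a simulated output by Metropolis steps while a tolerance $\epsilon_k$ is lowered to zero. Its convergence theory allows power-law cooling, but requires an essentially compact parameter space. We determine how much of this remains on $\mathbb R^d$. We consider deterministic decreasing schedules and a fixed random-walk jump distribution, in the worst case over likelihoods that are bounded and have bounded continuous derivatives in the output.

For a Gaussian prior and Gaussian jumps, no power law remains. Whenever $\sum_k\epsilon_k/k<\infty$, there are models with an exactly Gaussian posterior for which the parameter tends to infinity with probability arbitrarily close to one. If the sum diverges, and the schedule is locally no steeper than some power law strictly inside the original range, SABC converges for every likelihood in the class.

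Heavy-tailed jumps restore power-law cooling, at a price that depends on the number of parameters. For a Gaussian prior and Student jumps with $a$ degrees of freedom, a schedule $k^{-b}$ strictly inside the original range works for the whole class if and only if $b\le 2/(d+a)$. Both escape and convergence are derived from an exact balance between free energy and entropy production.

## 1 Introduction

Given a prior $f(\theta)$, a model $f(x|\theta)$ and data $y\in\mathbb R^n$, Approximate Bayes Computations (ABC) aim at the *posterior*

$$f_{post}(\theta|y)\propto f(y|\theta)f(\theta)\tag{1}$$

using simulations from the model only. Tavaré et al. [15] did this by rejection, and Marjoram et al. [11] by a Markov chain with a fixed tolerance. Albert, Künsch and Scheidegger [2] let the tolerance decrease along the chain. The $k$-th step of their algorithm, SABC, is a Metropolis step for

$$\pi_{\epsilon}(\theta,x)=\frac1{Z(\epsilon)}f(\theta)f(x|\theta)e^{-\rho(x)/\epsilon},\qquad \rho(x)=\frac1\alpha\sum_{i=1}^n|x_i-y_i|^\alpha,\tag{2}$$

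at $\epsilon=\epsilon_k$, where $\alpha>0$.

Their convergence theorem is stated for $\epsilon_k\ge \mathrm{const}\,k^{-\alpha/n}$. It assumes that the prior is bounded above and below, (A1), and that the jump density dominates a multiple of the prior, (A2). This excludes Gaussian priors, including the one in their second example, and they suggest that both assumptions could be relaxed. Later work on SABC [1], [3] quotes the same power law as the convergence guarantee. On unbounded spaces, Lee and Łatuszyński [10] showed that ABC chains with local jumps and a fixed hard tolerance often fail to be geometrically ergodic. Their result concerns the speed of convergence at one tolerance, and leaves open whether the annealed chain converges.

In this paper, we find the price of dropping (A1) and (A2). We take $\theta\in\mathbb R^d$, a fixed random-walk jump distribution and a deterministic decreasing schedule, and we keep the smoothness assumption (A3) of [2] on the likelihood. For a Gaussian prior, the results are as follows.

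With *Gaussian jumps*, convergence for all such likelihoods requires

$$\sum_k\frac{\epsilon_k}{k}=\infty .\tag{3}$$

Conversely, (3) is sufficient if $k^b\epsilon_k$ is eventually non-decreasing for some $b<\alpha/n$. Thus $\epsilon_k=(\log k)^{-1.01}$ is too fast, whereas $\epsilon_k=c/\log k$ works for every $c>0$. There is no critical constant, in contrast to Hajek's theorem on Simulated Annealing [9].

With *Student jumps* with $a$ degrees of freedom, the schedule $\epsilon_k\propto k^{-b}$, $b<\alpha/n$, converges for all such likelihoods exactly when $b\le2/(d+a)$. Moreover, no bounded, radially decreasing jump density with Gaussian or heavier tails permits $b>2/d$. We prove all of this, with the appropriate exponents, for priors with tails of the type $e^{-|\theta|^p}$.

The closest earlier work on unbounded spaces concerns annealed diffusions. Miclo [12] studied them through their free energy, and Zitt [16] weakened the growth assumptions on the potential. Fournier and Tardif [8] excluded escape to infinity by an estimate on an unnormalized entropy, which is the nearest relative of Lemma 2.1 below. Fournier et al. [7] showed that annealing can fail for very slowly growing potentials. In those papers the whole potential is annealed and the goal is to find its minimum. In SABC the prior keeps its temperature, and it is the competition between the prior and the annealed distance that produces (3). The idea of using heavy-tailed jumps to cool faster goes back to Szu and Hartley [14].

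Subsect. 2.1 gives the setting and Subsect. 2.2 the free energy balance. The counterexamples are constructed in Subsect. 2.3, and the matching convergence results are proved in Subsect. 2.4. Sect. 3 contains two examples, and Sect. 4 concludes.

## 2 Cooling on an unbounded parameter space

### 2.1 Basic idea

We set $y=0$ and write $z=(\theta,x)\in\mathbb R^d\times\mathbb R^n$. The letters $c$ and $C$ denote positive constants that may change from line to line. For some $p>0$ and $0<\ell\le L$, we consider the following assumptions:

- **(B1)** The prior satisfies $c\,e^{-L|\theta|^p}\le f(\theta)\le Ce^{-\ell|\theta|^p}$.
- **(B2)** The jump density is $\kappa(|\theta'-\theta|)$, where $\kappa$ is bounded and non-increasing, and $\kappa(r)\ge c\,e^{-Lr^p}$.
- **(B3)** The likelihood $f(x|\theta)$ is $C^1$ in $x$, both $f(x|\theta)$ and $\nabla_xf(x|\theta)$ are bounded in $(x,\theta)$, and $\int f(0|\theta)f(\theta)d\theta>0$.

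Assumption (B3) is (A3) of [2], together with the requirement that the posterior exists. Since (B1) is preserved by invertible linear maps, Gaussian and Student jumps may have any non-degenerate scale matrix.

Let $\lambda(dz)=f(x|\theta)\,d\theta\,dx$, and let $\pi_\infty=f(\theta)\lambda$ be the joint prior. We define the *total energy*

$$H_\epsilon(z)=\rho(x)+\epsilon\,\nu(\theta),\qquad \nu(\theta)=\log\frac{\sup_{\theta'}f(\theta')}{f(\theta)}\ge0 .\tag{4}$$

The SABC kernel $P_\epsilon$ draws $\theta'$ from the jump density and $x'$ from $f(\cdot|\theta')$. It accepts $z'=(\theta',x')$ with probability $\min(1,e^{(H_\epsilon(z)-H_\epsilon(z'))/\epsilon})$, and it is reversible with respect to $\pi_\epsilon$.

A *schedule* is a deterministic, positive, non-increasing sequence $\epsilon_k\to0$. We write $H_k,P_k,\pi_k$ for the objects at $\epsilon_k$, and set

$$\Delta_k=\epsilon_k-\epsilon_{k+1},\qquad P_{s:t}=P_s\cdots P_t .$$

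The state $z_k=(\theta_k,x_k)$ is obtained from $z_{k-1}$ by $P_k$ and has law $\mu_k$. The total variation distance $\|\cdot\|$ is normalized to be at most one.

Fix the prior and the jumps. We call a schedule *safe* if $\|\mu_k-\pi_k\|\to0$ for every likelihood satisfying (B3) and every $\mu_0$. We say that it *allows escape* if, for every $\eta>0$, there is a likelihood satisfying (B3) for which the chain started from $\pi_\infty$ has $|\theta_k|\to\infty$ with probability at least $1-\eta$.

We record some consequences of (B1) and (B3). Choose $R$ with $\int_{|\theta|\le R}f(0|\theta)d\theta>0$. The function $x\mapsto\int_{|\theta|\le R}f(x|\theta)d\theta$ is continuous, so

$$\lambda\big(|\theta|\le R,\ \rho(x)\le h\big)\ge c\,h^{n/\alpha},\qquad 0<h\le\max(1,\epsilon_1).\tag{5}$$

Hence $Z(\epsilon_k)\ge c\,\epsilon_k^{n/\alpha}$. Under $\pi_k$, the pair $(\theta,\hat x)$ with $\hat x=\epsilon_k^{-1/\alpha}x$ therefore has density at most $Cf(\theta)e^{-\rho(\hat x)}$. It follows that

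$$\pi_k\big((\rho/\epsilon_k)^2\big)\le C,\qquad \pi_k(|\theta|>r)\le Ce^{-\ell r^p/2}.\tag{6}$$

By dominated convergence, the law of $(\theta,\hat x)$ tends in total variation to the one proportional to $f_{post}(\theta|0)e^{-\rho(\hat x)}$. Thus a safe schedule gives the mode of convergence considered in [2], and cannot allow escape. We do not use the convergence theorem of [2].

The following heuristic, which is not needed for the proofs, explains (3). Suppose that the fit keeps improving as $|\theta|$ grows, without ever becoming good. Moving outwards by $dr$ costs the energy $\epsilon\,d(r^p)$, and the particle pays for this by lowering $\rho$. It has only a finite amount of $\rho$ to spend. On the other hand, at radius $r$ it jumps back to the center with probability of order $\kappa(r)$. To escape, it needs a trajectory $r_k$ with $\sum\kappa(r_k)<\infty$ and finite total cost. In the Gaussian case $r_k^2$ must be of order $\log k$, and the cost is of order $\sum\epsilon_k/k$.

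### 2.2 The balance of free energy

Let $\mathrm{KL}$ denote relative entropy. We define the *free energy* of a law $\mu$ and the energy released in step $k$ by

$$F_\epsilon(\mu)=\mu(\rho)+\epsilon\,\mathrm{KL}(\mu|\pi_\infty)\ge0,\qquad D_k=H_k(z_{k-1})-H_k(z_k).$$

**Lemma 2.1.** *Let the prior be bounded and positive, the jump density symmetric and the likelihood arbitrary. Start the chain at time $s\ge0$ from a law $\mu_s$ with $F:=F_{\epsilon_{s+1}}(\mu_s)<\infty$.*

*(a) Under (B1), $\sum_{k>s}\Delta_k\,\mathbb E|\theta_k|^p<\infty$.*

*(b) For all measurable functions $W_k\ge0$ and all $t>s$,*

$$\sum_{k=s+1}^t\mathbb E\big(D_k-\epsilon_kW_k(\theta_k)\big)_+\le F+\sum_{k=s+1}^t\epsilon_k\,\mathbb E\,e^{-W_k(\theta_k)}.\tag{7}$$

**Proof:** Consider the law of one step and that of its reversal,

$$Q_k(dz,dz')=\mu_{k-1}(dz)P_k(z,dz'),\qquad Q_k^R(dz,dz')=\mu_k(dz')P_k(z',dz).$$

The quantity $S_k=\mathrm{KL}(Q_k|Q_k^R)$ is the *entropy production* of the step, as in [13] and [2].

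By (2), $F_\epsilon(\mu)=\epsilon\,\mathrm{KL}(\mu|\pi_\epsilon)-\epsilon\log Z(\epsilon)$. Neither applying $P_\epsilon$ nor lowering $\epsilon$ increases $F_\epsilon(\mu)$, so all the entropies below are finite. Let $v$ and $v'$ be the densities of $\mu_{k-1}$ and $\mu_k$ with respect to $\pi_k$. Reversibility gives $dQ_k/dQ^R_k=v(z)/v'(z')$, so

$$S_k=\mathrm{KL}(\mu_{k-1}|\pi_k)-\mathrm{KL}(\mu_k|\pi_k).$$

Therefore

$$F_{\epsilon_k}(\mu_{k-1})-F_{\epsilon_{k+1}}(\mu_k)=\epsilon_kS_k+\Delta_k\mathrm{KL}(\mu_k|\pi_\infty),$$

and summation yields

$$\sum_{k>s}\epsilon_kS_k+\sum_{k>s}\Delta_k\mathrm{KL}(\mu_k|\pi_\infty)\le F.\tag{8}$$

We now use the Donsker–Varadhan inequality (see [5]). For probability measures $Q,Q'$ and measurable $\phi\ge0$, it states that

$$Q(\phi)\le\mathrm{KL}(Q|Q')+\log Q'(e^\phi).\tag{9}$$

With $\phi=\ell|\theta|^p/2$, it gives $\mathbb E|\theta_k|^p\le C(1+\mathrm{KL}(\mu_k|\pi_\infty))$. So (a) follows from (8).

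For (b), apply (9) to $Q_k$ and $Q_k^R$ with

$$\phi(z,z')=\Big(\frac{H_k(z)-H_k(z')}{\epsilon_k}-W_k(\theta')\Big)_+ .$$

Where $\phi>0$, a proposal from $z'$ to $z$ goes uphill and is accepted with probability $e^{-\phi(z,z')-W_k(\theta')}$. Hence $Q_k^R(e^\phi-1)\le\mathbb E\,e^{-W_k(\theta_k)}$, and so $Q_k(\phi)\le S_k+\mathbb E\,e^{-W_k(\theta_k)}$. Multiply by $\epsilon_k$, sum, and use (8). $\Box$

Part (a) limits how far out the particle can be. Part (b) limits the time it can spend in states from which a large drop in energy is available.

### 2.3 An explicit model with a proof of escape

Let $u:[0,\infty)\to[1,\infty)$ be non-increasing, and set

$$m(\theta)=\big(\alpha\,u(|\theta|)\big)^{1/\alpha},\qquad w(\theta)=\frac{\kappa(3|\theta|)}{\kappa(0)},\qquad g(r)=u(r)-u(5r/4).$$

Let $\varphi_0$ be the standard normal density on $\mathbb R^n$. Let $\varphi_1$ be the density of a vector $\xi$ with independent components, where $\xi_1$ is Beta(3,3) and the others are standard normal. For $0\le\delta<1$ we define

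$$f_\delta(x|\theta)=\delta w(\theta)\,\varphi_0(x)+\big(1-\delta w(\theta)\big)\,\varphi_1\big(x-m(\theta)\mathbf e_1\big),\tag{10}$$

where $\mathbf e_1$ is the first unit vector.

Outputs from the second component satisfy $\rho(x)\ge u(|\theta|)\ge1$, so this component vanishes near the data. For $\delta>0$, the likelihood (10) is strictly positive and satisfies (B3). Its posterior is proportional to $f(\theta)w(\theta)$, whatever $\delta$ and $u$ are. If the prior and the jumps are Gaussian, so is the posterior.

In this subsection we need only that the prior is bounded and obeys the lower bound in (B1). We can then fix $M$ such that

$$\nu(\theta')+L|\theta'|^p\le Mr^p/4\qquad\text{whenever } r\ge4\text{ and }|\theta'|\le2r .$$

We require two properties of $u$:

- **(E1)** $g(r)\ge c/(\log r)^2$ for $r\ge4$.
- **(E2)** There are $s_k\ge0$ with $\sum_k\kappa(3s_k/4)<\infty$ such that, for all large $k$, $g(r)\ge M\epsilon_kr^p$ for $4\le r\le s_k$.

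**Theorem 2.2.** *Assume (B2), and let the prior be bounded with $f(\theta)\ge ce^{-L|\theta|^p}$.*

*(a) If $u$ satisfies (E1) and (E2), and $0<\delta<1$, then the chain for (10), started from its joint prior, has $|\theta_k|\to\infty$ with positive probability. This probability is at least $1-C\delta$, with $C$ independent of $\delta$.*

*(b) Such a function $u$ exists, and hence the schedule allows escape, whenever there is a non-decreasing sequence $r_k\ge0$ with*

$$\sum_k\kappa(r_k)<\infty\qquad\text{and}\qquad\sum_k\Delta_kr_k^p<\infty.\tag{11}$$

**Proof:** We first study the chain for $\delta=0$, started from its joint prior. Its initial free energy is $\mathbb E\rho(x_0)<\infty$, and $\rho(x_k)\ge u(|\theta_k|)$ for all $k$. Put

$$\psi(\theta)=\kappa(3|\theta|/4),\qquad \psi_k=\mathbb E\psi(\theta_k).$$

Our first aim is to show that $\sum\psi_k<\infty$.

The function $m$ takes values in a compact subset of $(0,\infty)$. So an output $x'=m(\theta')\mathbf e_1+\xi$ satisfies $\rho(x')-u(|\theta'|)\le C\xi_1+\alpha^{-1}\sum_{i\ge2}|\xi_i|^\alpha$. With $A=3+(n-1)/\alpha$, we obtain, uniformly in $\theta'$,

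$$\mathbb P\big(\rho(x')\le u(|\theta'|)+h\big)\ge c\,h^A,\qquad 0<h\le u(0).\tag{12}$$

We claim that there are $k_0$ and $c_0>0$ such that, for $k\ge k_0$ and $|\theta_{k-1}|\le s_k$,

$$\mathbb E\big[(D_k-\epsilon_kL|\theta_k|^p)_+\,\big|\,z_{k-1}\big]\ge c_0\,\psi(\theta_{k-1}).\tag{13}$$

Write $z_{k-1}=z=(\theta,x)$ and $r=|\theta|$. Suppose first that $r\ge4$, and consider the proposals with

$$|\theta'-\tfrac32\theta|\le r/4,\qquad\rho(x')\le u(|\theta'|)+g(r)/4 .$$

They satisfy $|\theta'-\theta|\le3r/4$, so by (12) their probability is at least $c\,r^d\psi(\theta)g(r)^A$. They also satisfy $5r/4\le|\theta'|\le2r$, so $\rho(x)-\rho(x')\ge3g(r)/4$. By (E2),

$$H_k(z)-H_k(z')-\epsilon_kL|\theta'|^p\ge\tfrac34g(r)-\tfrac14M\epsilon_kr^p\ge\tfrac12g(r).$$

In particular, these proposals are accepted. The left side of (13) is thus at least $c\,r^dg(r)^{A+1}\psi(\theta)$, and $r^dg(r)^{A+1}$ is bounded away from zero by (E1).

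If $r<4$, use instead the proposals with $5\le|\theta'|\le6$ and $\rho(x')\le u(|\theta'|)+g(4)/4$. Their probability is bounded away from zero. For large $k$ they give $D_k-\epsilon_kL|\theta_k|^p\ge g(4)/2$. Since $\psi$ is bounded, (13) is proved.

If $|\theta_{k-1}|>s_k$, then $\psi(\theta_{k-1})\le\kappa(3s_k/4)$. We now apply (7) with $W_k(\theta)=L|\theta|^p$, for which $e^{-W_k}\le C\psi$ by (B2). This gives

$$c_0\sum_{k=k_0}^t\big(\psi_{k-1}-\kappa(3s_k/4)\big)\le C+C\sum_{k=1}^t\epsilon_k\psi_k .$$

Because $\epsilon_k\to0$ and $\psi_k\le\kappa(0)$, the right side is at most a constant plus $\frac{c_0}2\sum_{k=k_0}^t\psi_{k-1}$. Hence $\sum\psi_k<\infty$. As $\psi$ is bounded away from zero on every ball, $|\theta_k|\to\infty$ almost surely.

Next we pass to $\delta>0$. Let $\vartheta_0=\theta_0$, and let $\vartheta_k$ be the parameter proposed at step $k$ by the chain just studied. If $|\theta'|\le|\theta|/4$, then $\kappa(|\theta'-\theta|)\le\psi(\theta)$. Otherwise $w(\theta')\le\psi(\theta)/\kappa(0)$. Since $w$ is integrable,

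$$\int\kappa(|\theta'-\theta|)\,w(\theta')\,d\theta'\le C\psi(\theta),$$

and therefore $\mathbb E\sum_{k\ge0}w(\vartheta_k)<\infty$.

Run the chain for $\delta>0$ with the same initial parameter, jumps, noise and acceptance variables. Use additional independent coins to choose between the two components of (10). The acceptance rule does not involve the likelihood, so the two chains agree until the first component is chosen. The probability that this never happens is

$$\mathbb E\prod_{k\ge0}\big(1-\delta w(\vartheta_k)\big).$$

It is positive and at least $1-C\delta$, which proves (a).

For (b), define $\bar\epsilon(s)=\sum_j\Delta_j\mathbf 1\{s\le2r_j\}$. Since $r_j$ is non-decreasing, $\bar\epsilon(s)\ge\epsilon_k$ for $s\le2r_k$. Moreover,

$$\int_0^\infty\bar\epsilon(s)\,ps^{p-1}ds=2^p\sum_j\Delta_jr_j^p<\infty .$$

We may therefore set

$$u(r)=1+\frac1{\log(2+r^2)}+\frac{M}{(5/4)^p-1}\int_r^\infty\bar\epsilon(s)\,ps^{p-1}ds .$$

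The second term ensures (E1). The third ensures (E2) with $s_k=4r_k/3$, because $5r/4\le2r_k$ for $r\le s_k$. $\Box$

### 2.4 Matching conditions for convergence

#### 2.4.1 Reduction to a coupling

For the convergence results we assume that the schedule is locally no steeper than a power law strictly inside the range of [2]:

- **(S)** For some $0<b<\alpha/n$, the sequence $k^b\epsilon_k$ is eventually non-decreasing.

With $\gamma=(1-bn/\alpha)/3$, this implies

$$\epsilon_k^{n/\alpha}\ge c\,k^{-1+3\gamma},\qquad\epsilon_k/\epsilon_{k+1}\le1+C/k,\qquad\Delta_k\le C/k.\tag{14}$$

Since $H_k\ge0$, the accepted moves of $P_k$ satisfy

$$P_k(z,dz')\ge\kappa(|\theta|+R)\,\mathbf 1\{|\theta'|\le R\}\,e^{-H_k(z')/\epsilon_k}\lambda(dz').\tag{15}$$

By (5), the right side has mass at least $c\,\kappa(|\theta|+R)\epsilon_k^{n/\alpha}$. Let

$$G_k=\{\theta:\kappa(|\theta|+R)\ge k^{-\gamma}\}.$$

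We use the usual coupling associated with a minorization (see, e.g., [4]). Two copies $z_k,z_k'$, started at a time $s\ge1$, move together according to the common part of their bounds (15). Otherwise they move by their residual kernels, and after the merging time $T_c$ they stay together.

If $k<T_c$ and $\theta_k,\theta_k'\in G_k$, the copies merge at the next step with probability at least $ck^{-1+2\gamma}$. Since $\sum_k\mathbb P(T_c=k+1)\le1$, we obtain

$$\mathbb E\sum_{s\le k<T_c}k^{-1+2\gamma}\,\mathbf 1\{\theta_k,\theta_k'\in G_k\}\le C,\tag{16}$$

where $C$ depends neither on $s$ nor on the initial laws.

We call a law $\mu$ *regular* if it has a bounded density with respect to $\pi_\infty$ and $\mu(\rho)<\infty$. Regular laws have finite free energy, and each $\pi_k$ is regular.

**Proposition 2.3.** *Assume (B1)–(B3) and (S). Suppose there are weights $0\le\omega_k\le Ck^{-1+2\gamma}$ with $\sum\omega_k=\infty$ such that*

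$$\sum_{k\ge s}\omega_k\,\mathbb P(\theta_k\notin G_k)<\infty\tag{17}$$

*whenever the chain is started at a time $s\ge1$ from a regular law. Then $\|\mu_k-\pi_k\|\to0$ for every $\mu_0$.*

**Proof:** Couple two copies started at time $s$ from regular laws $\mu$ and $\mu'$. By (17), $\sum\omega_k\mathbf 1\{\theta_k,\theta_k'\in G_k\}=\infty$ almost surely. So (16) forces $T_c<\infty$ almost surely, and

$$\|(\mu-\mu')P_{s+1:t}\|\to0\qquad(t\to\infty).\tag{18}$$

Next we show that a chain started late and in equilibrium remains near equilibrium. We have

$$\frac{d\pi_{j+1}}{d\pi_j}=\frac{e^{-\zeta\rho/\epsilon_j}}{\pi_j(e^{-\zeta\rho/\epsilon_j})},\qquad\zeta=\frac{\epsilon_j}{\epsilon_{j+1}}-1\le\frac Cj .$$

By Jensen's inequality and (6), the denominator lies in $[e^{-C\zeta},1]$. Hence

$$|\pi_j-\pi_{j+1}|\le\frac Cj\Big(1+\frac\rho{\epsilon_j}\Big)\pi_j,\qquad\beta_j:=\|\pi_j-\pi_{j+1}\|\le\frac Cj .\tag{19}$$

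The invariance of $\pi_{j+1}$ under $P_{j+1}$ gives

$$\pi_sP_{s+1:t}-\pi_t=\sum_{j=s}^{t-1}(\pi_j-\pi_{j+1})P_{j+1:t}.\tag{20}$$

The bounds $C/j$ are not summable, so we must show that most of each term is forgotten. Let $N_j=\lceil j^{1-\gamma}\rceil$ and $j\le i<j+N_j$. By (B2), $G_i$ contains the ball $\{|\theta|^p\le c\log i\}$ for large $i$. Using (6), (19) and (20), we find $\eta\in(0,\gamma]$ with

$$\pi_jP_{j+1:i}(\theta\notin G_i)\le\pi_i(\theta\notin G_i)+CN_j/j\le Cj^{-\eta}.$$

Couple two copies started at time $j$ from the probability measures $(\pi_j-\pi_{j+1})^\pm/\beta_j$. By (19), (6) and the Cauchy–Schwarz inequality, each copy satisfies

$$\beta_j\,\mathbb P(\theta_i\notin G_i)\le\frac Cj\big(\pi_jP_{j+1:i}(\theta\notin G_i)\big)^{1/2}\le Cj^{-1-\eta/2}.$$

On the event $T_c>j+N_j$ there are two possibilities. The first is that both copies lie in $G_i$ for at least half of the $N_j$ times $i$. This has probability at most $Cj^{-\gamma}$, by (16) and Markov's inequality. The second is that some copy lies outside $G_i$ for at least half of these times. This has probability at most $Cj^{-1-\eta/2}/\beta_j$. Consequently,

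$$\|(\pi_j-\pi_{j+1})P_{j+1:t}\|\le\beta_j\,\mathbb P(T_c>j+N_j)\le Cj^{-1-\eta/2}\qquad(t\ge j+N_j).$$

The remaining terms of (20) have $j>t-N_t$. By (19), they contribute $O(t^{-\gamma})$ in total. Thus

$$\limsup_{t\to\infty}\|\pi_sP_{s+1:t}-\pi_t\|\le Cs^{-\eta/2}.\tag{21}$$

Finally, let $\mu_0$ be arbitrary. By (14) and (15), some proposal is eventually accepted, almost surely. On the event that this has happened by time $s$, the law of $z_s$ is absolutely continuous with respect to $\pi_\infty$. By truncating this law, we see that the distance from $\mu_s$ to the set of regular laws tends to zero. Combine (18), for $\mu'=\pi_s$, with (21), and let $s\to\infty$. $\Box$

#### 2.4.2 The case of light-tailed jumps

**Theorem 2.4.** *Assume (B1), and let $\kappa(r)\propto\exp(-(r/\sigma)^q)$ with $\sigma>0$ and $0<q\le p$. Consider the series*

$$\sum_{k\ge2}\frac{\epsilon_k}{k}\,(\log k)^{p/q-1}.\tag{22}$$

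*If it converges, the schedule allows escape. If it diverges and (S) holds, the schedule is safe.*

For a Gaussian prior and Gaussian jumps, $p=q=2$ and we obtain (3).

**Proof:** Assumption (B2) holds after enlarging $L$. Let $\Lambda_k=(\log k)^{p/q}$. Exchanging the order of summation gives

$$\sum_k\Delta_k\Lambda_k=\sum_{k\ge2}\epsilon_k(\Lambda_k-\Lambda_{k-1}),$$

and this sum is finite exactly when (22) is.

If it is finite, then (11) holds with $r_k=\sigma(2\log k)^{1/q}$, and Theorem 2.2 applies.

If it is infinite and (S) holds, take $\omega_k=\Delta_k\Lambda_k$. By (14), $\omega_k\le Ck^{-1+2\gamma}$. For large $k$, $\theta\notin G_k$ implies $|\theta|^p\ge c\Lambda_k$, so

$$\omega_k\,\mathbb P(\theta_k\notin G_k)\le C\Delta_k\,\mathbb E|\theta_k|^p .$$

Lemma 2.1(a) now gives (17), and Proposition 2.3 applies. $\Box$

**Remark:** Theorem 2.2 does not use the decay of the prior. With Gaussian jumps, (3) is therefore also necessary for Laplace, Student and all other bounded priors that dominate a multiple of a Gaussian density.

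#### 2.4.3 The case of heavy-tailed jumps

**Theorem 2.5.** *Assume (B1) and (B2), and let $\epsilon_k=\epsilon_1k^{-b}$ with $b>0$.*

*(a) If $b>p/d$, the schedule allows escape.*

*(b) Suppose that $c\le(1+r)^{d+a}\kappa(r)\le C$ for some $a>0$. If $b>p/(d+a)$, the schedule allows escape. If $b\le p/(d+a)$ and $b<\alpha/n$, it is safe.*

**Proof:** A radially non-increasing probability density satisfies $\kappa(r)\le Cr^{-d}$. For (a), we can therefore use (11) with $r_k=k^\beta$ and $1/d<\beta<b/p$. For the first claim of (b), we take $1/(d+a)<\beta<b/p$ instead.

Now let $b\le p/(d+a)$ and $\chi:=1/b-n/\alpha>0$. We verify (17) with $\omega_k=1/k$. Start the chain at a time $s_0$ from a regular law, and put

$$E_k=H_{k+1}(z_k),\qquad Y_k=(D_k-2\epsilon_k\log k)_+ .$$

Choose $B\ge1$ such that

$$\sup_{|\theta|\le R}\nu(\theta)+2\log(k+1)\le\tfrac B8\log k\qquad(k\ge2).$$

Choose $k_0\ge\max(s_0,3)$ such that $B\epsilon_k\log k$ is decreasing and at most one for $k\ge k_0$.

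If $E_k\le B\epsilon_k\log k$, then $|\theta_k|^p\le C\log k$ by (B1). Since $\kappa$ decays polynomially, this implies $\theta_k\in G_k$ for large $k$. It therefore suffices to show that

$$\sum_{k\ge k_0}\frac1k\,\mathbb P(E_k>B\epsilon_k\log k)<\infty.\tag{23}$$

In the first step, we estimate the chance of a large drop. For $0<h\le1$, let $K(h)$ be the first $k\ge k_0$ with $B\epsilon_k\log k\le h$. All constants below are independent of $h$. Suppose that

$$k\ge K(h),\qquad E_k>h/2,\qquad\epsilon_{k+1}\nu(\theta_k)\le h.\tag{24}$$

Then $h/\epsilon_k\ge1$, and (B1) gives $1+R+|\theta_k|\le C(h/\epsilon_k)^{1/p}$. By (5), the next proposal satisfies $|\theta'|\le R$ and $\rho(x')\le h/8$ with probability at least

$$c\,(\epsilon_k/h)^{(d+a)/p}h^{n/\alpha}\ge c\,(\epsilon_k/h)^{1/b}h^{n/\alpha}\ge c\,k^{-1}h^{-\chi}.$$

By the choice of $B$, such a proposal is accepted and gives $Y_{k+1}\ge h/4$. Hence, under (24),

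$$\mathbb E[Y_{k+1}\,|\,z_{s_0},\dots,z_k]\ge c\,k^{-1}h^{1-\chi}.\tag{25}$$

In the second step, we treat energies above one. Lemma 2.1(b) with $W_k=2\log k$ gives $\sum\mathbb EY_k<\infty$. So (25) with $h=1$ shows that

$$\sum_k\frac1k\,\mathbb P\big(E_k>1,\ \epsilon_{k+1}\nu(\theta_k)\le1\big)<\infty .$$

Since $\epsilon_k/k\le C\Delta_k$, Lemma 2.1(a) and Markov's inequality give

$$\sum_k\frac1k\,\mathbb P\big(\epsilon_{k+1}\nu(\theta_k)>1\big)\le C\sum_k\Delta_k\big(1+\mathbb E|\theta_k|^p\big)<\infty .$$

Thus $\sum_kk^{-1}\mathbb P(E_k>1)<\infty$.

In the third step, we show that a particle that has reached the energy $h$ releases only $O(h)$ in large drops afterwards. Let $T$ be the first $k\ge K(h)$ with $E_k\le h$, and let $\tau_s=\mathbb P(T=s)$. Separating accepted from rejected proposals gives $\mu_k\le\mu_{k-1}+\kappa(0)\lambda$, so $\mu_s\le Cs\lambda$.

If $\tau_s>0$, the law of $z_s$ given $T=s$ is thus at most $Cs\lambda/\tau_s$, and it is supported on $\{H_{s+1}\le h\}$. Because $\pi_\infty$ is a constant multiple of $e^{-\nu}\lambda$, the free energy of this law at $\epsilon_{s+1}$ is at most $h+\epsilon_s\log(Cs/\tau_s)$. Apply Lemma 2.1(b) conditionally on each event $\{T=s\}$, again with $W_k=2\log k$. We obtain

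$$\mathbb E\sum_{k>T}Y_k\le\sum_{s\ge K(h)}\tau_s\Big(h+\epsilon_s\log\frac{Cs}{\tau_s}+\sum_{k>s}\frac{\epsilon_k}{k^2}\Big)\le Ch.\tag{26}$$

The last inequality uses $\tau\log(1/\tau)\le2\tau\log s+s^{-2}$, together with $\epsilon_s\le\epsilon_s\log s\le h$ for $s\ge K(h)$.

If $k\ge K(h)$ and $h/2<E_k\le h$, then $T\le k$ and (24) holds. Comparing (25) with (26), we get

$$\sum_{k\ge K(h)}\frac1k\,\mathbb P(h/2<E_k\le h)\le Ch^\chi .$$

Whenever $k\ge k_0$ and $B\epsilon_k\log k<E_k\le1$, there is an $h\in\{1,\frac12,\frac14,\dots\}$ with $h/2<E_k\le h$ and $k\ge K(h)$. Summing over these $h$ and adding the result of the second step proves (23). $\Box$

## 3 Toy examples

### 3.1 Example 1

A single model defeats all power laws at once. Take $d=n=\alpha=1$, a standard normal prior and normal jumps with standard deviation 3. Fix $0<\delta<1$. With probability $\delta e^{-\theta^2/2}$, the output is standard normal. Otherwise it is

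$$x=1+\frac1{\log(2+\theta^2)}+\xi,\qquad\xi\sim\mathrm{Beta}(3,3).$$

For $y=0$ the posterior is $\mathcal N(0,1/2)$. This is also the posterior that the second example of [2] has at $y=0$.

The model is (10) with $u(r)=1+1/\log(2+r^2)$, which satisfies (E1). Condition (E2) holds with $s_k=8\sqrt{\log k}$ as soon as

$$\epsilon_k\log k\,(\log\log k)^2\to0 .$$

Hence, for every schedule $\epsilon_k\propto k^{-b}$, however small $b>0$ is, Theorem 2.2(a) gives $|\theta_k|\to\infty$ with positive probability. For each such schedule, this probability tends to one as $\delta\to0$, while the posterior stays the same.

The same model converges under $\epsilon_k=c/\log(k+1)$ for every $c>0$, by Theorem 2.4. If the normal jumps are replaced by Cauchy jumps, it converges under $\epsilon_k\propto k^{-b}$ for every $0<b<1$, by Theorem 2.5.

### 3.2 Example 2

Take a Gaussian prior on $\mathbb R^d$ and $\alpha=2$. The interior of the range of exponents in [2] is then $0<b<2/n$.

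With Cauchy jumps, this whole range is safe if and only if $n\ge d+1$. With one summary statistic per parameter, as in [6], we have $n=d$, and every Student distribution loses the exponents between $2/(d+a)$ and $2/d$. If $n<d$, no jump distribution satisfying (B2) makes the exponents between $2/d$ and $2/n$ safe. Thus, for such jumps, reducing the output dimension below the number of parameters cannot raise the worst-case cooling exponent beyond $2/d$.

## 4 Conclusions

Compactness is essential for the power-law guarantee of SABC with Gaussian jumps. Under a Gaussian prior, and among schedules satisfying (S), the power law has to be replaced by the condition $\sum\epsilon_k/k=\infty$. The failure cannot be read off from the posterior, which is Gaussian in our counterexamples. It is caused by outputs that never come close to the data. Student jumps bring back power-law cooling, with the sharp additional restriction $b\le2/(d+a)$.

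Entropy production was used in [2] to design schedules, under the assumption that the ensemble stays near a Gibbs state. The balance (8) needs no such assumption, and it yields both sides of each threshold.

Our results are asymptotic and concern the worst case over likelihoods, so a particular model may tolerate faster cooling. They do not cover the endpoint $b=\alpha/n$ of the convergence range, or tolerances and jump distributions that are adapted to the ensemble. When the prior has heavier tails than the jumps, we have given only a necessary condition.
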